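\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\lang}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tc}{\tilde c}
\newcommand{\tQ}{\tilde Q}
\newcommand{\eos}{\texttt{\$}}
\newcommand{\T}[1]{\texttt{#1}}

\title{A Short Convergence Proof for Grammar-Aligned Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masking invalid tokens makes a large language model (LLM) obey a grammar, but it changes the relative probabilities of the grammatical outputs.
The ASAp algorithm of Park et al.\ corrects this bias by estimating, for each prefix, the probability that the LLM completes it grammatically.
Their main theorem says that the estimates converge almost surely to the true values.
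We give a short, self-contained proof based on one observation: the estimate at a prefix is at least the average of the estimates one token later, and the two are equal once the prefix has been sampled.
The inequality forces the algorithm to explore, and the equality forces its error to vanish.
The proof needs no soundness theorem for the estimates, no formula for the error, and no case analysis on completions.
It also yields a total variation bound and a rate of convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an LLM writes a program or a parse tree, its output has to belong to a formal language.
\emph{Grammar-constrained decoding} (GCD)~\cite{geng,willard} ensures this by removing, at each step, the tokens after which no grammatical completion exists.
Park et al.~\cite{park} showed that the resulting distribution can be far from the LLM's distribution conditioned on the grammar, and named the task of sampling from the latter \emph{grammar-aligned decoding} (GAD).

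Their algorithm, \emph{adaptive sampling with approximate expected futures} (ASAp), weights each token by an estimate of the chance of a grammatical completion and revises the estimates after every sample.
Its guarantee is that the estimates converge almost surely~\cite[Theorem~2]{park}.
The simplest proof we know of is the one in the revised version of that paper, which includes corrections by Parys.
It first establishes that the estimates never fall below the true values.
It then writes the error as a sum over the boundary of the explored region, and bounds that sum using a finite set of likely completions, whose grammatical and ungrammatical members are handled separately.

This paper proves the theorem without these constructions.
A cancellation in the sampling rule shows that
\textbf{ASAp reaches a new valid prefix with at least the probability that the unconstrained LLM does}.
Once a prefix has been reached, its error is the average of the errors one token later.
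Complete strings have no error and the LLM eventually completes its string, so no error survives in the limit.

Section~\ref{sec:problem} gives the definitions, Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:consequences} derives two quantitative consequences.

\section{Grammar-Aligned Decoding and ASAp}\label{sec:problem}

We recall the setting of~\cite{park}, with the stop token made explicit.

\paragraph{Language Models}
Let $\Sigma$ be a finite vocabulary containing a stop token $\eos$.
A \emph{string} is a finite sequence of tokens in which $\eos$ may occur only last.
It is \emph{complete} if it ends in $\eos$, and $\epsilon$ is the empty string.
An LLM assigns a distribution $P(\cdot\mid u)$ on $\Sigma$ to each incomplete string $u$.
Its output begins with $w$ with probability $P(w)=\prod_i P(w_i\mid w_{1:i-1})$.

Let $t_n(u)$ be the probability that the LLM, started at $u$, is still running after $n$ more tokens.
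Thus $t_n=0$ on complete strings, and for incomplete $u$,
\begin{equation}\label{eq:tail}
t_0(u)=1,\qquad t_{n+1}(u)=\sum_{a\in\Sigma}P(a\mid u)\,t_n(ua).
\end{equation}
The LLM \emph{terminates almost surely} if $t_n(\epsilon)\to0$.
In that case $t_n(u)\to0$ whenever $P(u)>0$, because $P(u)\,t_n(u)\le t_{|u|+n}(\epsilon)$.

\paragraph{Grammars}
Let $\lang$ be the set of \emph{sentences} of a grammar, each written with a final $\eos$.
Any nonempty set of complete strings will do.
A string is \emph{valid} if it is a prefix of a sentence, possibly the whole sentence.

\paragraph{Expected Future Grammaticality}
The \emph{expected future grammaticality} (EFG) $c(u)$ is the probability that the LLM, started at $u$, ends with a sentence.
For complete $u$ it equals $\ind[u\text{ is valid}]$.
For incomplete $u$, conditioning on the next token gives
\begin{equation}\label{eq:efg}
c(u)=\sum_{a\in\Sigma}P(a\mid u)\,c(ua).
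\end{equation}
When $c(\epsilon)>0$, the target of GAD is the distribution $Q(w)=P(w)/c(\epsilon)$ on $\lang$.

\begin{example}[GAD]\label{ex:gad}
Let the LLM choose uniformly from $\{\T{0},\T{1},\eos\}$ at every step, and let $\lang=\{\T{0}^k\T{1}\eos : k\ge0\}$.
Then $c(\epsilon)=1/6$ and $Q(\T{0}^k\T{1}\eos)=2\cdot3^{-(k+1)}$.
GCD tosses a fair coin until it produces \T{1}, so it gives the same sentence probability $2^{-(k+1)}$.
\end{example}

\paragraph{The ASAp Algorithm}
Given a finite set $S$ of sentences, call a string \emph{visited} if it is a prefix of a member of $S$.
ASAp estimates the EFG by
\begin{equation}\label{eq:estimate}
\tc_S(u)=
\begin{cases}
Z_S(u) & \text{if $u$ is visited and incomplete,}\\
\ind[u\text{ is valid}] & \text{otherwise,}
\end{cases}
\end{equation}
where $Z_S(u)=\sum_{a\in\Sigma}P(a\mid u)\,\tc_S(ua)$.
The estimates are obtained from zeros and ones by finitely many averaging operations, so they lie in $[0,1]$.
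A \emph{draw} generates tokens from left to right with probabilities
\begin{equation}\label{eq:sampler}
\tQ_S(a\mid u)=\frac{P(a\mid u)\,\tc_S(ua)}{Z_S(u)},
\end{equation}
where $0/0$ is read as $0$.
It begins with $w$ with probability $\tQ_S(w)=\prod_i\tQ_S(w_i\mid w_{1:i-1})$.
The algorithm starts from $S_0=\emptyset$ and forms $S_{m+1}$ by adding a draw from $\tQ_{S_m}$ to $S_m$.
As in~\cite{park}, this description presupposes that the draws return sentences.
Section~\ref{sec:consequences} explains why the proof does not depend on that.

\section{Convergence of ASAp}\label{sec:proof}

\paragraph{Overview of the Proof}
Call a string \emph{fresh} if it is valid but not visited.
Fresh strings are the only places where the estimates can violate the recursion~\eqref{eq:efg}, so we need ASAp to visit each of them.
The danger is that it lowers the estimate of some prefix and then neglects the fresh strings beyond it.
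However, an estimate that appears in the numerator of~\eqref{eq:sampler} when we enter a visited prefix reappears in the denominator when we leave it.

\begin{example}[Cancellation]
Take $S=\{\T{01}\eos\}$ in Example~\ref{ex:gad}.
Then $\tc_S(\T{0})=4/9$ and $\tc_S(\epsilon)=13/27$.
The next draw reaches the fresh string \T{00} with probability
\[
\frac{(1/3)\,(4/9)}{13/27}\cdot\frac{(1/3)\cdot1}{4/9}
=\frac{P(\T{00})}{13/27}\ \ge\ P(\T{00}).
\]
The first factor is $4/13$, less than the LLM's $1/3$, but the estimate $4/9$ that lowered it cancels.
\end{example}

\paragraph{Statement and Proof}
The following is Theorem~2 of~\cite{park}.
The proof given there takes every valid prefix to have positive probability, as is the case for a softmax model.
Our statement then covers all valid prefixes, and it also allows models with zero probabilities.

\begin{theorem}\label{thm:main}
Suppose that the LLM terminates almost surely.
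With probability one, $\tc_{S_m}(u)\to c(u)$ as $m\to\infty$ for every string $u$ with $P(u)>0$.
\end{theorem}

\begin{proof}
For every $S$ and every incomplete $u$,
\begin{equation}\label{eq:key}
\tc_S(u)\ge Z_S(u),\qquad\text{with equality unless $u$ is fresh.}
\end{equation}
Indeed, the two sides agree by definition if $u$ is visited, both are $0$ if $u$ is invalid, and the left side is $1$ if $u$ is fresh.

\smallskip\noindent
\emph{The inequality gives exploration.}
By~\eqref{eq:sampler} and~\eqref{eq:key}, we have $\tc_S(u)\,\tQ_S(a\mid u)\ge P(a\mid u)\,\tc_S(ua)$.
Applying this to the tokens of a string $w$ in order gives
\begin{equation}\label{eq:chain}
\tc_S(\epsilon)\,\tQ_S(w)\ \ge\ P(w)\,\tc_S(w).
\end{equation}
If $w$ is fresh, then $\tc_S(w)=1\ge\tc_S(\epsilon)$, so the next draw visits $w$ with probability at least $P(w)$, whatever the earlier draws were.
A visited string stays visited, and hence
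\begin{equation}\label{eq:fresh}
\Pr[w\text{ is fresh after $m$ draws}]\ \le\ (1-P(w))^m .
\end{equation}
There are countably many strings, so almost surely no $w$ with $P(w)>0$ stays fresh forever.
Fix such a run.

\smallskip\noindent
\emph{The equality gives convergence.}
Let $d(u)=\limsup_{m}|\tc_{S_m}(u)-c(u)|$.
Then $d\le1$, and $d=0$ on complete strings.
If $u$ is incomplete and $P(u)>0$, then~\eqref{eq:key} is an equality for $S=S_m$ once $m$ is large.
Subtracting~\eqref{eq:efg} from it and using the triangle inequality, we get
\[
d(u)\ \le\ \sum_{a\in\Sigma}P(a\mid u)\,d(ua),
\]
where only strings with $P(ua)>0$ contribute.
By~\eqref{eq:tail}, applying this $n$ times gives $d(u)\le t_n(u)$.
Since $t_n(u)\to0$, we conclude that $d(u)=0$.
\end{proof}

\section{Consequences}\label{sec:consequences}

The inequalities above also give quantitative information.
Neither corollary below is needed for Theorem~\ref{thm:main}.

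\paragraph{Distance to the Target.}
The estimate at the empty string controls the bias of the whole sampler.

\begin{corollary}
If $c(\epsilon)>0$, then for every $S$ the total variation distance between $\tQ_S$ and $Q$ is at most $1-c(\epsilon)/\tc_S(\epsilon)$.
If the LLM also terminates almost surely, then $\tQ_{S_m}\to Q$ in total variation with probability one.
\end{corollary}

\begin{proof}
For $w\in\lang$, inequality~\eqref{eq:chain} reads $\tc_S(\epsilon)\,\tQ_S(w)\ge c(\epsilon)\,Q(w)$.
Summing over $\lang$ gives $\tc_S(\epsilon)\ge c(\epsilon)>0$.
Thus $\tQ_S\ge rQ$ on $\lang$, where $r=c(\epsilon)/\tc_S(\epsilon)\le1$.
The distance is $\sum_{w\in\lang}\max\{Q(w)-\tQ_S(w),0\}\le1-r$.
The last claim follows from Theorem~\ref{thm:main} with $u=\epsilon$.
\end{proof}

\paragraph{Rate of Convergence.}
Let $N_n$ be the number of valid incomplete strings of length less than $n$.

\begin{corollary}\label{cor:rate}
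For all $m,n\ge0$,
\[
\mathbb{E}\,|\tc_{S_m}(\epsilon)-c(\epsilon)|\ \le\ \frac{N_n}{m+1}+t_n(\epsilon).
\]
\end{corollary}

\begin{proof}
The error $\delta=|\tc_{S_m}-c|$ is at most $1$ and vanishes on complete strings.
For incomplete $u$, relations~\eqref{eq:efg} and~\eqref{eq:key} give
$\delta(u)\le\ind[u\text{ is fresh}]+\sum_aP(a\mid u)\,\delta(ua)$.
Applying this $n$ times yields
\[
\delta(\epsilon)\ \le\ \sum_uP(u)\,\ind[u\text{ is fresh}]+t_n(\epsilon),
\]
where $u$ ranges over the strings counted by $N_n$.
By~\eqref{eq:fresh}, each summand has expectation at most $P(u)(1-P(u))^m\le1/(m+1)$.
\end{proof}

In Example~\ref{ex:gad}, $N_n\le2n$ and $t_n(\epsilon)=(2/3)^n$, so the expected error is $O((\log m)/m)$.

\paragraph{Discussion and Limitations.}
For most grammars $N_n$ grows exponentially.
Corollary~\ref{cor:rate} is therefore compatible with the slow convergence observed in~\cite{park,anaya}.

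The condition $P(u)>0$ cannot be removed from Theorem~\ref{thm:main}.
Take $\lang=\{\T{0}\eos,\T{1}\eos\}$ with $P(\T{0}\eos)=1$ and $P(\eos\mid\T{1})=1/2$.
The prefix \T{1} is never drawn, so its estimate stays at $1$ although its EFG is $1/2$.

Finally, a masked draw may run forever even when the LLM terminates, as noted for GCD in~\cite{cars}.
If the LLM has zero probabilities, a draw may also get stuck at a string with $Z_S(u)=0$.
The proof applies under either of two conventions for such failures.
\begin{enumerate}
\item If a failure ends the run, then~\eqref{eq:fresh} bounds the probability that the first $m$ draws succeed and leave $w$ fresh.
The theorem holds on almost every run for which all the sets $S_m$ exist.
\item If the run continues, count the finite prefixes of the failed draw as visited; all of them are valid.
Define $\tc_S$ as the decreasing limit obtained by iterating~\eqref{eq:estimate} from the constant $1$.
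This is a $[0,1]$-valued solution of~\eqref{eq:estimate}, which is all that the proof uses.
\end{enumerate}

\section{Related Work}\label{sec:related}

\paragraph{The Original Proof}
The algorithm and the theorem are due to Park et al.~\cite{park}, who credit Parys with correcting the proof.
We keep their broad plan: show that the algorithm explores, using a probability bound that holds uniformly over histories, and then use termination.
Both parts are carried out differently.

For exploration, they bound the probability of each token separately.
This requires their Theorem~1, that $\tc_S\ge c$, together with positivity of $c$ on valid prefixes.
Inequality~\eqref{eq:chain} treats the whole prefix at once and does not involve $c$.

For convergence, they use an exact expansion of the error over the shortest fresh extensions of a prefix.
They rewrite it as a sum over complete strings, choose a finite set of such strings carrying almost all the mass, and check in two cases that these eventually drop out of the sum.
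Our one-token inequality for $d$ replaces all of these steps.
It requires no knowledge of the sign of the error or of the shape of the explored region.

\paragraph{Constraint-Aligned Sampling}
The cancellation behind~\eqref{eq:chain} is the familiar one from Doob's $h$-transform.
Its closest appearance is in constrained adaptive rejection sampling, by Parys et al.~\cite{cars}.
That sampler excludes only the invalid prefixes it has already recorded, so its weights satisfy the averaging recursion everywhere and the cancellation is exact.
Melcer et al.~\cite{melcer} similarly describe a rejection-based form of ASAp as sampling without replacement.
The sampler in~\eqref{eq:sampler} also masks at fresh strings, which breaks the recursion there.
What we use is that it breaks in the direction that favors exploration.
Alpay and Senturk~\cite{alpay} and Nie et al.~\cite{nie} describe exact GAD as an $h$-transform and bound the bias caused by approximating the EFG.

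\paragraph{Markov Chains and Dynamic Programming}
The second half of our proof is the classical uniqueness argument for bounded harmonic functions of an almost surely absorbed Markov chain~\cite[Section~4.2]{norris}, applied to the limiting error.
The idea that optimistic initial values drive exploration also underlies the convergence of learning real-time search~\cite{korf} and real-time dynamic programming~\cite{barto}.
We borrow these ideas, but the proof invokes no result from these works.

\section{Conclusion}

The convergence of ASAp follows from comparing each estimate with the normalizer of the next sampling step.
The estimate is never smaller, so every valid prefix of positive probability is eventually sampled.
From then on the two are equal, so the limiting error is at most the probability that the LLM never stops.
Since no property of grammars is used, the same proof covers ASAp under any constraint on complete strings.

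\end{document}
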